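# A sharp order condition for well-posed adaptive backstepping of FOS with nonsmooth nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which orders can be used in the adaptive backstepping controller of Sheng, Wei, Cheng and Wang for fractional order systems with dead zone and saturation. Let $\alpha_1,\dots,\alpha_n$ be the plant orders and $\beta$ the order of the update law. Consider smooth plants started from rest, a Lipschitz switching term, and time intervals on which the plant cannot escape. The closed loop always has a unique solution with bounded command if and only if $\beta>\alpha_2+\dots+\alpha_{n-1}$. At equality, uniqueness can fail. Below it, every plant with known input gain that meets a sign condition on its first and last regressors has smooth references of arbitrarily small amplitude for which no such solution exists. In that range, fast first order filters in place of the derivatives can lock a stable linear plant in saturation. If the same design may use several copies of the parameter estimate, the least number needed for well-posedness is found exactly. The positive results concern solvability and do not assert asymptotic tracking.

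## 1. Introduction

A common way to handle an actuator dead zone is to split it into a linear term and a bounded remainder, and to treat the remainder as a disturbance. This suits a Lyapunov estimate, which needs only the size of the remainder. However, the remainder depends on the command. If the controller differentiates signals that the remainder has affected, the command is defined implicitly, and it need not exist.

The issue is relevant to fractional order systems (FOS), where the lack of an ordinary chain rule makes it attractive to differentiate the stabilizing functions as signals. Building on the fractional order adaptive backstepping control (FOABC) of Wei et al. [2], Sheng, Wei, Cheng and Wang [1] design such a controller for incommensurate plants with dead zone and saturation. It uses one parameter estimate, driven by all error variables. Their Theorems 1 and 2 assert bounded signals and asymptotic tracking for every update order $\beta\in(0,1)$, and this freedom is one of the stated advantages of the design.

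In integer order, derivatives of the estimate are a classical difficulty. Kanellakopoulos, Kokotović and Marino [3] avoid it by the extended matching condition. Kanellakopoulos, Kokotović and Morse [4] introduce a new estimate at each step, and Jiang and Praly [5] halve the number of estimates. Tuning functions [6] and high order tuners [7] change the controller so that one estimate suffices, and filtered designs [8, 9] avoid exact derivatives. For FOS, Aguila-Camacho, Gallegos, Duarte-Mermoud and Castro-Linares [10–12] study adaptive error models and linear adaptive control, including mixed orders. To the author's knowledge, these works leave the following questions about the design of [1] unanswered.

- For which orders does the closed loop have a unique solution?
- When it does not, do accurate approximate differentiators remove the difficulty?
- How many estimates are necessary when one is not enough?

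This paper addresses them for smooth plants started from rest. First, with a Lipschitz switching term, the design is shown to be well posed exactly when
$$\beta>\alpha_2+\dots+\alpha_{n-1}.$$
When the reverse strict inequality holds, solutions with bounded command can fail to exist, for the sign function as well. This happens even with an exact initial estimate and arbitrarily large saturation levels, so Theorems 1 and 2 of [1] cannot hold in that range. Second, a stable linear plant is constructed whose actuator saturates permanently, after an arbitrarily small initial parameter error, when fast first order filters replace the derivatives. Third, a lower bound on the number of estimates in this design is proved and attained.

Section 2 describes the closed loop and proves two regularity lemmas. Section 3 contains the main results, Section 4 works out two examples, and Section 5 concludes.

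## 2. Preliminaries

Consider the normalized plant of [1],
$$\mathscr D^{\alpha_k}x_k=x_{k+1}+\psi_k+\varphi_k^{\rm T}\theta\quad(1\le k\le n),\qquad x_{n+1}:=bu+d,\qquad y=x_1.\tag{1}$$
Here $\psi_k$ and $\varphi_k$ are $C^\infty$ functions of $(x_1,\dots,x_k)$, and the actuator slope is absorbed in $b>0$. Fix $w_m<b_l<0<b_r<w_M$. Let $w(v)$ and $w_0(v)$ be the projections of the command $v$ onto $[w_m,w_M]$ and $[b_l,b_r]$. The actuator output is
$$u=w(v)-w_0(v),$$
which ranges from $U_{low}=w_m-b_l$ to $U_{up}=w_M-b_r$.

All plant and update orders lie in $(0,1]$. The Caputo equation $\mathscr D^\alpha f=g$ is understood as $f=f(0)+I^\alpha g$, where
$$I^\nu g(t)=\frac1{\Gamma(\nu)}\int_0^t(t-z)^{\nu-1}g(z)\,{\rm d}z,\qquad I^0g=g.$$

To allow several estimates, partition $\{1,\dots,n\}$ into blocks. Each block $B$ has its own estimate $\hat\theta_B$, and $B(k)$ denotes the block containing $k$. With $P_k=\mathscr D^{\alpha_k}+c_k$, the controller consists of the stabilizing functions
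$$a_1=r,\qquad a_{k+1}=P_ka_k-G_k,\qquad G_k=c_kx_k+\psi_k+\varphi_k^{\rm T}\hat\theta_{B(k)},\tag{2}$$
the auxiliary system and error variables
$$P_k\lambda_k=\lambda_{k+1},\qquad\lambda_{n+1}:=\bar w-\bar v,\qquad\varepsilon_k=x_k-a_k-\lambda_k,\tag{3}$$
the update laws
$$\mathscr D^\beta\hat\theta_B=\Lambda\sum_{k\in B}\varphi_k\varepsilon_k,\qquad\mathscr D^\gamma\hat p=-\eta\varepsilon_n\bar w,\qquad\mathscr D^\rho\hat D=\xi|\varepsilon_n|,\tag{4}$$
and the control law
$$\bar v=a_{n+1}-\hat D\sigma,\qquad v=\hat p\bar v,\qquad\bar w=w(v)/\hat p,\tag{5}$$
with $\bar w=\bar v$ if $\hat p=0$. The gains satisfy $c_k,\xi>0$ and $\eta\ge0$, and $\Lambda$ is positive definite. Unless stated otherwise, $\sigma=S(\varepsilon_n)$ for a Lipschitz function $S$ with $|S|\le1$, such as the $\tanh$ used in the simulations of [1].

With one block and $\sigma={\rm sgn}(\varepsilon_n)$, this is the controller of [1, Theorem 2]. In the notation used there, $a_k=\tau_{k-1}+\mathscr D^{\alpha_1+\dots+\alpha_{k-1}}r$. The known gain controller of [1, Theorem 1] is the case $\eta=0$, $\hat p\equiv1/b$.

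**Assumption 1.** *The loop starts from rest. The signals $x_k,\lambda_k,a_k$ $(k\le n)$ and $\hat D$ start at zero, $\hat p(0)=p_0>0$, $\hat\theta_B(0)=\hat\theta_0$, and*
$$\psi_k(0)+\varphi_k(0)^{\rm T}\theta=\psi_k(0)+\varphi_k(0)^{\rm T}\hat\theta_0=0\qquad(1\le k\le n).$$

**Assumption 2.** *The disturbance $d$ is bounded and measurable. The reference $r$ is $C^\infty$ on $\mathbb R$ and vanishes for $t\le0$.*

A *solution* on $[0,T]$ satisfies (1)–(5) almost everywhere, with $x_k,\lambda_k,a_k$ $(k\le n)$ and the estimates continuous, and with $\bar v$ bounded and measurable.

Call $T$ *admissible* if the responses of (1) from rest, over all measurable $u$ with values in $[U_{low},U_{up}]$, exist and are uniformly bounded on $[0,T]$. Small $T$ are always admissible, and all $T$ are admissible if $\psi_k+\varphi_k^{\rm T}\theta$ grows at most linearly for every $k$.

A *design* is a choice of orders, partition, gains, $p_0$, $S$ and actuator. It is *well posed* if, for all plants and data satisfying Assumptions 1 and 2, there is exactly one solution on $[0,T]$ for every admissible $T$.

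Two standard facts will be used [13, 14]. Here $E_\alpha$ and $E_{\alpha,\alpha}$ are the Mittag-Leffler functions.

- If $z\ge0$ is bounded and $z\le A+CI^hz$ with $h>0$, then $z(t)\le AE_h(Ct^h)$. This is Gronwall's inequality.
- For $c>0$ and $0<\alpha\le1$, the kernel $t^{\alpha-1}E_{\alpha,\alpha}(-ct^\alpha)$ of $(\mathscr D^\alpha+c)^{-1}$ lies between zero and the kernel of $I^\alpha$. Its integral is $1/c$.

For $\nu\ge0$, let $W^\nu$ be the space of functions $f=I^\nu g$ with $g\in L^\infty(0,T)$. Write $\mathscr D^\nu f=g$ and $\|f\|_\nu=\|g\|_\infty$. Constants $C$ are uniform as $T$ ranges over a bounded interval. Directly from the definition,
$$\|f\|_\mu\le CT^{\nu-\mu}\|f\|_\nu\qquad(0\le\mu\le\nu).\tag{6}$$

**Lemma 1.** *Let $F$ be smooth with $F(0)=0$. Then $f\mapsto F(f)$ maps vector valued $W^\nu$ into $W^\nu$ and is Lipschitz on bounded sets. Moreover,*
$$\|fg\|_\nu\le CT^\nu\|f\|_\nu\|g\|_\nu.\tag{7}$$

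*Proof.* We first show that $\|f\|_\nu\le M$ implies $\|F(f)\|_\nu\le C$. This is clear for $\nu=0$ and $\nu=1$.

Let $0<\nu<1$ and $f=I^\nu g$ with $g\in C_c^\infty(0,T)$, and extend $f$ by zero to negative times. Then $|f(t)-f(t-z)|\le C\min(z,T)^\nu$. Marchaud's formula [13] reads
$$\mathscr D^\nu f(t)=\frac{\nu}{\Gamma(1-\nu)}\int_0^\infty\frac{f(t)-f(t-z)}{z^{1+\nu}}\,{\rm d}z.$$
Applying it to $F(f)$ and using Taylor's theorem gives
$$|\mathscr D^\nu F(f)-\nabla F(f)^{\rm T}\mathscr D^\nu f|\le C\int_0^\infty\frac{\min(z,T)^{2\nu}}{z^{1+\nu}}\,{\rm d}z\le CT^\nu,$$
which is the required bound. A general $g$ is the almost everywhere limit of uniformly bounded $g_l\in C_c^\infty(0,T)$. Any weak-* limit point $H$ of $\mathscr D^\nu F(I^\nu g_l)$ obeys the same bound and satisfies $F(f)=I^\nu H$.

For $\nu>1$, the derivative $\nabla F(f)^{\rm T}f'$ is a smooth function of $(f,f')\in W^{\nu-1}$ that vanishes at the origin. Induction on $\lceil\nu\rceil$ completes the bound.

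Taking $F(f,g)=fg$ and using bilinearity gives (7) for $T=1$. Rescaling time gives it for all $T$. Finally, write $F(f)-F(g)=R(f,g)^{\rm T}(f-g)$ with $R$ smooth. The bound for $R-R(0)$, together with (7), gives the Lipschitz property. ∎

In particular, multiplication by a smooth function of a bounded element of $W^\nu$ is a bounded operator on $W^\nu$. Put
$$\nu_k=\alpha_k+\dots+\alpha_n,\qquad\nu_{n+1}=0,\qquad\alpha_{\min}=\min_k\alpha_k.$$

**Lemma 2.** *Let $x$ and $\check x$ solve $\mathscr D^{\alpha_k}x_k=x_{k+1}+f_k(x_1,\dots,x_k)$, $1\le k\le n$, from zero, where $f_k$ is smooth and $f_k(0)=0$. If both solutions and their inputs $x_{n+1},\check x_{n+1}$ are bounded by a fixed constant, then*
$$\|x_k-\check x_k\|_{\nu_k}\le C\|x_{n+1}-\check x_{n+1}\|_0.$$

*Proof.* Gronwall's inequality gives the estimate with $\nu_k$ replaced by $0$. Suppose it holds for all such pairs with $\nu_k$ replaced by $\min(\nu_k,\mu)$. Comparison with the zero solution bounds each solution in these norms. The right side of the $k$-th equation involves only $x_1,\dots,x_{k+1}$, so by Lemma 1 it obeys the estimate in $W^{\min(\nu_{k+1},\mu)}$. Applying $I^{\alpha_k}$ improves $\mu$ to $\mu+\alpha_{\min}$. Finitely many repetitions finish the proof. ∎

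**Remark 1.** Lemma 2 applies to the plant (1) and to the linear auxiliary system in (3). It says that a bounded input reaches stage $k$ with $\nu_k$ bounded derivatives.

## 3. Main Results

The closed loop is first rewritten in the error variables. The part of the command that depends instantaneously on the actuator is then isolated, and the two sides of the threshold are treated separately. Assumptions 1 and 2 are in force except in Section 3.5.

### 3.1. Model transformation

Equation (1) can be written as $P_kx_k=x_{k+1}+G_k+\varphi_k^{\rm T}(\theta-\hat\theta_{B(k)})$. Subtracting (2) and (3) gives the error model
$$P_k\varepsilon_k=\varepsilon_{k+1}+\varphi_k^{\rm T}(\theta-\hat\theta_{B(k)}),\qquad\varepsilon_k(0)=0,\qquad\varepsilon_{n+1}:=d+bu-\bar w-\hat D\sigma.\tag{8}$$
With $\vartheta_B=\hat\theta_B-\hat\theta_0$, we also have
$$G_k=G_k^0+\varphi_k^{\rm T}\vartheta_{B(k)},\qquad G_k^0=c_kx_k+\psi_k+\varphi_k^{\rm T}\hat\theta_0.\tag{9}$$
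By Assumption 1, both $G_k^0$ and $\varphi_k^{\rm T}(\theta-\hat\theta_0)$ vanish at $x=0$, so Lemma 1 applies to them. Define
$$\delta_B=\sum_{\min B<k<\max B}\alpha_k-\beta,\qquad\delta=\max_B\delta_B.$$
The sum runs over all intermediate stages, whether or not they belong to $B$. For the controller of [1], $\delta=\alpha_2+\dots+\alpha_{n-1}-\beta$.

### 3.2. Input decomposition

The negative results use the following condition.

**Assumption 3.** *There is a block $B$ with $\delta_B=\delta\ge0$ such that $\varphi_k\equiv0$ for $k\notin B$.*

For a single block, this only says that $\delta\ge0$. Under Assumption 3, write
$$i=\min B,\qquad j=\max B,\qquad\kappa=\varphi_i(0)^{\rm T}\Lambda\varphi_j(0),\qquad h_0=\min(\alpha_{\min},\beta,\gamma,\rho).$$

**Lemma 3.** *Let Assumption 3 hold, and let $u,w,\sigma,d$ be any measurable signals bounded by $M$. Let $x$, $\varepsilon$ and the estimates be a continuous solution of (1), (4) and (8) on $[0,T]$, with $\bar w=w/\hat p$. For small $T$, the signals $\hat D$ and $\hat p-p_0$ are $O(T^{h_0})$, each $I^\delta G_k$ lies in $W^{\nu_{k+1}}$, and*
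$$\sum_{k=1}^nP_{k+1}\cdots P_nI^\delta G_k=\kappa\Big(d+bu-\frac w{p_0}\Big)+O(T^{h_0})\tag{10}$$
*in $L^\infty(0,T)$. The constants and the allowed range of $T$ depend only on $M$, the plant, $\hat\theta_0$ and the design.*

*Proof.* Write $\vartheta=\vartheta_B$.

Step 1. The right sides of (1), (4) and (8) are bounded as long as $|x|,|\varepsilon|,|\vartheta|,\hat D\le1$ and $|\hat p-p_0|\le p_0/2$. By a first exit argument, these five quantities are $O(T^{h_0})$ for small $T$. Hence
$$\varepsilon_{n+1}=d+bu-w/p_0+O(T^{h_0}).\tag{11}$$
By Lemma 2, $x_k$ is bounded in $W^{\nu_k}$.

Step 2. Suppose that, for some $\mu\le\nu_j$, every $\varepsilon_k$ is bounded in $W^{\min(\nu_k,\mu)}$. This is true for $\mu=0$. By (4), $\vartheta$ is bounded in $W^{\mu+\beta}$. The regressor term in (8) is therefore bounded in $W^\mu$ for $k\le j$, and it vanishes for $k>j$. So (8) bounds every $\varepsilon_k$ in $W^{\min(\nu_k,\mu+h_0)}$.

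Repeat until $\mu=\nu_j$, and apply the argument once more. Then $\varepsilon_k$ is bounded in $W^{\nu_k}$ for $k\ge j$, and in $W^{\nu_j+h_0}$ for $k<j$.

Step 3. For $k\ge j$, (8) now shows that $\varepsilon_k-I^{\alpha_k}\varepsilon_{k+1}$ is bounded in $W^{\nu_k+\alpha_k}$. Apply $I^{\nu_j-\nu_k}$ and sum over $j\le k\le n$. This bounds $\varepsilon_j-I^{\nu_j}\varepsilon_{n+1}$ in $W^{\nu_j+h_0}$. Using (6) for this difference and for the terms with $k<j$, and (7) for $(\varphi_j-\varphi_j(0))\varepsilon_j$, we get
$$\Big\|\sum_{k\in B}\varphi_k\varepsilon_k-\varphi_j(0)I^{\nu_j}\varepsilon_{n+1}\Big\|_{\nu_j}\le CT^{h_0}.$$
Put $N=\nu_j+\beta=\nu_{i+1}-\delta$. By (4),
$$\|\vartheta-\Lambda\varphi_j(0)I^N\varepsilon_{n+1}\|_N\le CT^{h_0}.\tag{12}$$

Step 4. Consider the terms of (9) after applying $I^\delta$.

- The term $G_k^0$ is bounded in $W^{\nu_k}$, so $\|I^\delta G_k^0\|_{\nu_{k+1}}\le CT^{h_0}$.
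- For $k\in B$ with $k>i$, the term $\varphi_k^{\rm T}\vartheta$ is bounded in $W^{\min(\nu_k,N)}$. Since $N+\delta\ge\nu_k$, its image under $I^\delta$ is bounded in $W^{\nu_k}$, and is therefore $O(T^{h_0})$ in $W^{\nu_{k+1}}$.
- For $k=i$, we have $N<\nu_i$, so (7) and (12) give $\|\varphi_i^{\rm T}\vartheta-\kappa I^N\varepsilon_{n+1}\|_N\le CT^{h_0}$.

Thus $\mathscr D^{\nu_{k+1}}I^\delta G_k$ equals $\kappa\varepsilon_{n+1}+O(T^{h_0})$ for $k=i$, and is $O(T^{h_0})$ otherwise. On $W^{\nu_k}$,
$$P_k\cdots P_n=Q_k\mathscr D^{\nu_k},\qquad Q_k=\prod_{l=k}^n(1+c_lI^{\alpha_l}),\tag{13}$$
and $Q_k=1+O(T^{h_0})$ as an operator on $L^\infty(0,T)$. Together with (11), this proves (10). ∎

### 3.3. FOABC with $\delta<0$

**Theorem 1.** *Suppose $\delta<0$ and $T$ is admissible. Then the closed loop has exactly one solution on $[0,T]$.*

*Moreover, replace $\mathscr D^{\alpha_k}$ in (2) by $L_k\mathscr D^{\alpha_k}$, where $L_k$ is convolution with $\omega_k\ell_k(\omega_kt)$ and $\ell_k\in L^1(0,\infty)$ has integral one. The filtered loops have solutions that converge to the above solution in $L^\infty(0,T)$ as $\min_k\omega_k\to\infty$.*

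*Proof.* Fix $0<h\le\frac12\min(\alpha_{\min},-\delta)$. Consider trial signals $Y=(\varepsilon_1,\dots,\varepsilon_n,g)$, where $g$ stands for $a_{n+1}$. With norms taken on $[0,t]$, set
$$|Y|_t=\|g\|_0+\sum_k\|\varepsilon_k\|_{\nu_k-h},\qquad|Y|_t^+=\|g\|_h+\sum_k\|\varepsilon_k\|_{\nu_k}.$$
Both are nondecreasing in $t$, and $|Y|_t\le I^h|Y|^+_t$, where $I^h$ acts on the variable $t$.

Step 1. We follow $Y$ once around the loop. First, $\hat D=\xi I^\rho|\varepsilon_n|$ and $\bar v=g-\hat DS(\varepsilon_n)$, so $\|\bar v\|_0\le C|Y|_t$.

Next, $\bar w=\bar v\chi(\hat p\bar v)$, where $\chi(z)=w(z)/z$ and $\chi(0)=1$. The function $\chi$ is Lipschitz with values in $(0,1]$. Hence (4) determines $\hat p$ uniquely on $[0,T]$, and $|\bar w|\le|\bar v|$. This fixes $v$, $u$, $x$ and $\lambda$. Admissibility and Lemma 2 give
$$\|x_k\|_{\nu_k}\le C,\qquad\|\lambda_k\|_{\nu_k}\le C|Y|_t.$$

By (4) and Lemma 1, $\|\vartheta_B\|_{\nu_{\max B}+\beta-h}\le C|Y|_t$. For every $k\in B$,
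$$\nu_{\max B}+\beta\ge\nu_{k+1}-\delta\ge\nu_{k+1}+2h.\tag{14}$$
Therefore (9) gives $\|G_k\|_{\nu_{k+1}+h}\le C(1+|Y|_t)$. The reference belongs to every $W^\nu$, so induction in (2) yields
$$\|a_k\|_{\nu_k+h}\le C(1+|Y|_t)\qquad(1\le k\le n+1).$$

Define $\Phi Y=(x_1-a_1-\lambda_1,\dots,x_n-a_n-\lambda_n,a_{n+1})$. Each operation above is causal. Each is also Lipschitz on bounded sets in the stated norms, by Lemmas 1 and 2 and, for $\hat p$, by Gronwall's inequality. Consequently
$$|\Phi Y|^+_t\le C(1+|Y|_t),\qquad|\Phi Y-\Phi\check Y|^+_t\le C_R|Y-\check Y|_t\quad\text{if }|Y|_T,|\check Y|_T\le R.\tag{15}$$

Step 2. Let $Y_0=0$ and $Y_{l+1}=\Phi Y_l$. The first estimate in (15) gives $1+|Y_l|_t\le E_h(Ct^h)$ by induction. The second then gives
$$|Y_{l+1}-Y_l|_T\le|Y_1|_T\frac{(C_RT^h)^l}{\Gamma(1+lh)}.$$
These bounds are summable. The iterates thus converge to a fixed point $Y$, which provides a solution.

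Step 3. Take any solution, and suppose that $\varepsilon_k\in W^{\min(\nu_k,\mu)}$ for all $k$, as holds for $\mu=0$. By (4) and (14), $\vartheta_{B(k)}\in W^{\min(\nu_{k+1},\mu)}$. Then (8) improves $\mu$ to $\mu+\alpha_{\min}$. After finitely many steps, $\varepsilon_k\in W^{\nu_k}$ for all $k$. Every solution is therefore a fixed point of $\Phi$. Any two coincide, by (15) and Gronwall's inequality.

Step 4. The operator $L_k$ commutes with $I^\nu$ and has norm at most $\|\ell_k\|_{L^1}$ on every $W^\nu$. So Steps 1 and 2 apply to the filtered map $\Phi_\omega$, with constants independent of the bandwidths, and give fixed points $Y_\omega$.

Compute $a_k$ and its filtered version $a_k^\omega$ from the same $Y$. Then
$$a_{k+1}^\omega-a_{k+1}=(L_k\mathscr D^{\alpha_k}+c_k)(a_k^\omega-a_k)+(L_k-1)\mathscr D^{\alpha_k}a_k.$$
The function $\mathscr D^{\nu_k}a_k\in W^h$ is continuous and vanishes at zero, so the last term tends to zero in $W^{\nu_{k+1}}$. Induction on $k$ gives $|\Phi_\omega Y-\Phi Y|_T\to0$. Finally,
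$$|Y_\omega-Y|_t\le|\Phi_\omega Y-\Phi Y|_T+C_RI^h|Y_\omega-Y|_t,$$
so $Y_\omega\to Y$ by Gronwall's inequality. The other signals converge by the Lipschitz estimates of Step 1 and the identity $a_k=x_k-\lambda_k-\varepsilon_k$. ∎

### 3.4. FOABC with $\delta\ge0$

Put $A^*=w_M/p_0-bU_{up}$. For known gain, $A^*=bb_r$, which does not depend on the saturation levels.

**Theorem 2.** *Let Assumption 3 hold with $\delta>0$. Suppose $\kappa>0$ and $bp_0\le1$, and fix $A>A^*$. For every sufficiently small $T$, the closed loop has no solution on $[0,T]$ in either of these cases:*

1. *$r=0$, and $d$ is any continuous function with $0\le d\le A$ and $d(T)=A$;*
2. *$d=0$, and $r$ is a suitable smooth function of compact support with $\sup|r|\le CT^{\nu_1-\delta}$.*

*This remains true if $\sigma$ is allowed to be any measurable signal with $|\sigma|\le1$. In particular, it holds for the sign function.*

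*Proof.* Suppose that a solution exists.

Step 1. Define
$$\Theta(v)=\frac{w(v)}{p_0}-bu=\Big(\frac1{p_0}-b\Big)w(v)+bw_0(v).$$
Since $bp_0\le1$,
$$\Theta(v)\le A^*\ \text{ for all }v,\qquad\Theta(v)\le bb_l<0\ \text{ for }v\le b_l.\tag{16}$$
Apply $I^\delta$ to the integral form of (2) and iterate. By the regularity in Lemma 3, this gives
$$I^\delta a_{n+1}=I^\delta P_1\cdots P_nr-\sum_kP_{k+1}\cdots P_nI^\delta G_k.$$
Substitute (10), and use $\bar v=a_{n+1}+O(T^{h_0})$. Almost everywhere on $[0,T]$,
$$\kappa\Theta(v)=I^\delta\bar v+\kappa d^*+O(T^{h_0}),\qquad d^*:=d-\kappa^{-1}I^\delta P_1\cdots P_nr.\tag{17}$$
The error bound depends neither on $r$ nor on the size of $\bar v$.

Step 2. In case 1, $d^*=d$. In case 2, choose a smooth $f$ that vanishes for $t\le0$, with $0\le f\le A$ and $f(T)=A$. Set
$$r=-\kappa Q_1^{-1}I^{\nu_1-\delta}f.$$
Here $\nu_1>\delta$, and $Q_1^{-1}=\prod_l(1-c_lP_l^{-1})$ is causal convolution with a finite measure. So $r$ is smooth and is $O(T^{\nu_1-\delta})$ on $[0,2T]$. Cut it off smoothly between $T$ and $2T$. By (13), $d^*=f$ on $[0,T]$.

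In both cases, $d^*$ is continuous and nonnegative on $[0,T]$, and $d^*(T)=A$.

Step 3. The function $J=I^\delta\bar v$ is continuous with $J(0)=0$, because $\bar v$ is bounded and $\delta>0$. Let $m=\kappa b|b_l|$. Take $T$ so small that $\hat p\ge p_0/2$ and the error in (17) is less than $m/2$.

Suppose $J\ge-m/2$ on $[0,t_1]$. Then (17) gives $\kappa\Theta(v)>-m$ there, and (16) gives $v>b_l$. Hence $\bar v\ge2b_l/p_0$, and
$$J(t)\ge-\frac{2|b_l|T^\delta}{p_0\Gamma(1+\delta)}\qquad(0\le t\le t_1).\tag{18}$$
For small $T$, the right side exceeds $-m/2$. By continuity, (18) therefore holds on all of $[0,T]$.

Now (16), (17) and (18) give $d^*\le A^*+C(T^{h_0}+T^\delta)$ almost everywhere. For small $T$, this contradicts $d^*(T)=A>A^*$. ∎

**Remark 2.** For known gain, (17) says that $bw_0(v)$ must follow $d^*+\kappa^{-1}I^\delta\bar v$. Once $v$ reaches the edge of the dead zone, $w_0(v)$ can grow no further, and a larger command only increases the required value. This resembles an impasse point of an implicit differential equation [15].

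**Theorem 3.** *Let Assumption 3 hold with $\delta=0$, and suppose $\kappa p_0A^*>w_M$. With $r=d=0$, the closed loop has at least two solutions on every sufficiently short interval. One stays at rest, and the other has $u=U_{up}$ almost everywhere.*

*Proof.* The rest solution exists by Assumption 1.

For the second solution, insert the constants $u=U_{up}$ and $w=w_M$ into (1), (4) and (8). The result is a locally Lipschitz Caputo system, which has a solution for small $T$. By Lemma 3, $G_k\in W^{\nu_{k+1}}$. So (2) defines functions $a_k\in W^{\nu_k}$, and (10) gives $a_{n+1}=\kappa A^*+O(T^{h_0})$. Hence (5) gives
$$v=\kappa p_0A^*+O(T^{h_0})>w_M,$$
which reproduces the inserted values of $u$ and $w$. Finally, set $\lambda_k=x_k-a_k-\varepsilon_k$ for $k\le n+1$. Subtracting (2) and (8) from (1) verifies (3). ∎

**Corollary 1.** *A design is well posed if and only if $\delta<0$. In particular, the controllers of [1, Theorems 1 and 2], with a Lipschitz switching term, are well posed if and only if $\beta>\alpha_2+\dots+\alpha_{n-1}$.*

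*Proof.* Sufficiency is Theorem 1. If $\delta\ge0$, choose a block with $\delta_B=\delta$. Take $b=1/p_0$, $\psi_k=0$ and $\theta=\hat\theta_0=0$. Let $\varphi_{\min B}=\varphi_{\max B}$ be a constant vector large enough that $\kappa p_0A^*>w_M$, and let the other regressors vanish. Every $T$ is admissible for this linear plant, and Theorem 2 or Theorem 3 applies. ∎

**Corollary 2.** *Let $k_1=1$, and let $k_{l+1}$ be the least $j\le n$ with $\sum_{k_l<k<j}\alpha_k\ge\beta$. Suppose that this sequence ends after $m^*$ terms. Every well posed design of the form (2)–(5) has at least $m^*$ estimates of $\theta$, and $m^*$ suffice. If all $\alpha_k=\alpha$, then*
$$m^*=\left\lceil\frac{n}{1+\lceil\beta/\alpha\rceil}\right\rceil.$$

*Proof.* A block containing two of the $k_l$ has $\delta_B\ge0$, so at least $m^*$ blocks are needed. The $m^*$ consecutive blocks that begin at $k_1,\dots,k_{m^*}$ all have $\delta_B<0$, by the minimality in the definition. For equal orders, $k_{l+1}-k_l=1+\lceil\beta/\alpha\rceil$. ∎

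### 3.5. FOABC with filtered derivatives

Proper filters make the control law explicit, so solutions exist. For $\delta>0$, the obstruction can then reappear as instability.

Take one block, scalar $\Lambda>0$, $b=p_0=1$, $\eta=0$ and $r=d=0$. Choose the stable linear plant
$$\psi_k=-c_kx_k,\qquad\varphi_1=\varphi_n=1,\qquad\varphi_2=\dots=\varphi_{n-1}=0,\qquad\theta=0.\tag{19}$$
Replace $\mathscr D^{\alpha_k}$ in (2) by the fractional form of the first order filter of [8],
$$F_k=\omega^{\alpha_k}-\omega^{2\alpha_k}(\mathscr D^{\alpha_k}+\omega^{\alpha_k})^{-1}.$$
Its transfer function is $s^{\alpha_k}/(1+(s/\omega)^{\alpha_k})$. In place of Assumption 1, let $x$, $\lambda$, $\hat D$ and the filter states start at zero, and let $\hat\theta(0)=\hat\theta_0>0$. The loop is a locally Lipschitz Caputo system of linear growth, so it has a unique global solution.

**Theorem 4.** *If $\delta>0$, there is $\omega_0$ such that, for all $\omega\ge\omega_0$ and all $\hat\theta_0>0$, this solution satisfies*
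$$-v(t)\ge\hat\theta(t)\ge\hat\theta_0E_\beta\big(\tfrac12\Lambda\omega^{\beta+\delta}t^\beta\big)\qquad(t\ge0).$$
*Consequently $u=U_{low}$ for all large $t$, and $y(t)\to U_{low}/(c_1\cdots c_n)\ne0$.*

*Proof.* Step 1. Put $K_k=\omega^{\alpha_k}+c_k$ and $K=K_2\cdots K_{n-1}$, so that $K\ge\omega^{\beta+\delta}$. Since $G_k=\varphi_k\hat\theta$,
$$a_n=-\prod_{k=2}^{n-1}(F_k+c_k)\hat\theta,\qquad v=(F_n+c_n)a_n-\hat\theta-\hat D\sigma.\tag{20}$$
Also, $x_k-\lambda_k=P_k^{-1}\cdots P_n^{-1}(v-w_0(v))$. The kernel bound of Section 2 gives
$$|x_k-\lambda_k|\le I^{\nu_k}|v|,\qquad|(F_k+c_k)f-K_kf|\le K_k\omega^{\alpha_k}I^{\alpha_k}|f|.\tag{21}$$

Step 2. Suppose that on $[0,t_1]$,
$$|\varepsilon_1|+|\varepsilon_n-K\hat\theta|\le\tfrac12K\hat\theta.\tag{22}$$
This holds strictly at $t=0$. Define $\Omega$ by $\Omega^\beta=\Lambda K/2$. On $[0,t_1]$ we have $\hat\theta\ge0$, and (4) gives
$$\hat\theta_0+\Omega^\beta I^\beta\hat\theta\le\hat\theta\le\hat\theta_0+3\Omega^\beta I^\beta\hat\theta.\tag{23}$$
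In particular, $\hat\theta\ge\hat\theta_0$, and $\Omega^{l\beta}I^{l\beta}\hat\theta\le\hat\theta$ for every integer $l\ge1$.

Given $\mu>0$, choose $l$ with $l\beta\ge\mu+\beta$. For $z\ge0$ we have $z^{\mu+\beta}\le z^\beta+z^{l\beta}$ and $z^\mu\le1+z^{l\beta}$. These give
$$\Omega^{\mu+\beta}I^{\mu+\beta}\hat\theta\le C_\mu(\Omega^\beta I^\beta\hat\theta+\Omega^{l\beta}I^{l\beta}\hat\theta)\le2C_\mu\hat\theta,$$
$$\Omega^\mu I^\mu\hat\theta_0\le C_\mu(\hat\theta_0+\Omega^{l\beta}I^{l\beta}\hat\theta_0)\le2C_\mu\hat\theta.$$
Applying $\Omega^\mu I^\mu$ to the upper bound in (23) yields $\Omega^\mu I^\mu\hat\theta\le8C_\mu\hat\theta$. Since $\omega/\Omega\le C\omega^{-\delta/\beta}$, for each fixed $\mu>0$ we obtain
$$\omega^\mu I^\mu\hat\theta=o(1)\,\hat\theta\qquad(\omega\to\infty),\tag{24}$$
uniformly in $t\le t_1$, in $t_1$ and in $\hat\theta_0$.

Step 3. By (22) and (24), $\hat D\le\frac32\xi KI^\rho\hat\theta=o(1)K\hat\theta$. Expand the finite products in (20), and use (21) and (24). This gives
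$$a_n=-(1+o(1))K\hat\theta,\qquad v=-(1+o(1))K_nK\hat\theta.$$
Since $K_n\le C\omega^{\nu_k}$ for $k\le n$ and $\omega\ge1$, (21) and (24) also give $|x_k-\lambda_k|=o(1)K\hat\theta$. The left side of (22) is therefore $o(1)K\hat\theta$. For large $\omega$, (22) holds strictly on $[0,t_1]$, and by continuity it holds for all time.

Iterating the lower bound in (23) gives $\hat\theta\ge\hat\theta_0E_\beta(\Omega^\beta t^\beta)$, and $-v\ge\hat\theta$ for large $\omega$. So $u=U_{low}$ eventually. The limit of $y=P_1^{-1}\cdots P_n^{-1}u$ follows by dominated convergence. ∎

**Remark 3.** Three points clarify the meaning and scope of these results.

- A fast unstable mode does not depend on this choice of filter. Inside the dead zone, the plant (19) has $x=\lambda=0$, and the characteristic function for $\hat\theta$ is $s^\beta-\Lambda\prod_{k=2}^{n-1}(F_k(s)+c_k)$. Let the transfer functions $F_k$ be real, continuous and bounded on $[\omega,\infty)$, with $F_k(\omega)\ge\omega^{\alpha_k}/2$. If $\Lambda\omega^\delta>2^{n-2}$, this function is negative at $\omega$ and positive for large $s$, so it has a real zero beyond $\omega$. This covers the linearization $r_1r_2s^{\alpha_k}/(s^{2\alpha_k}+r_1r_2)$ of the tracking differentiator in [1] whenever $r_1r_2\ge\omega^{2\alpha_k}$.
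- For $\alpha_k=\beta=1$, a block may contain at most two adjacent stages, and $m^*=\lceil n/2\rceil$. This agrees with extended matching [3] and with the halving in [5]. Corollary 2 gives the count for arbitrary orders and proves that it cannot be lowered in the design (2)–(5).
- The lower bound does not concern other architectures, such as those of [6, 7, 9], or the nonlinear gain variants in [1, Corollaries 1 and 2]. Theorem 2 excludes solutions with bounded command, which are the ones asserted in [1]. Theorem 1 gives neither bounds on $[0,\infty)$ nor asymptotic tracking.

## 4. Example Study

Both examples follow from Section 3 and use no numerical simulation.

**Example 1.** The simulations of [1] use the orders $(0.5,0.6,0.7)$ with $\beta=0.9$. Table 1 shows that this choice lies on the well posed side. Adding a fourth stage destroys the property for every $\beta\le1$, because $\alpha_2+\alpha_3=1.3$.

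Table 1. The order condition for several designs.

| Plant orders | $\beta$ | $\delta$ with one estimate | Behavior with one estimate | $m^*$ |
|---|---|---|---|---|
| $0.5,0.6,0.7$ | $0.9$ | $-0.3$ | well posed | 1 |
| $0.5,0.6,0.7$ | $0.6$ | $0$ | uniqueness can fail | 2 |
| $0.5,0.6,0.7$ | $0.5$ | $0.1$ | existence can fail | 2 |
| $0.5,0.6,0.7,0.8$ | $0.9$ | $0.4$ | existence can fail | 2 |
| ten stages of order $0.3$ | $0.9$ | $1.5$ | existence can fail | 3 |
| ten stages of order $0.9$ | $0.9$ | $6.3$ | existence can fail | 5 |

**Example 2.** Take the plant (19) with known gain $b=1$ and orders $(0.5,0.6,0.7,0.8)$. As in [1], use $\beta=0.9$, $c_k=4$, $\Lambda=1$, $b_l=-0.5$, $b_r=0.8$, $U_{low}=-1.5$ and $U_{up}=1.8$. Then $\kappa=1$ and $A^*=0.8$.

Let $r=0$ and $\hat\theta_0=\theta$. By Theorem 2, a disturbance that rises smoothly from $0$ to $0.9$ in a sufficiently short time leaves the loop with no solution. Yet the input $u=-d$, which rejects it exactly, is well within the actuator's range. By Theorem 1, using the two blocks $\{1,2,3\}$ and $\{4\}$ restores a unique solution on every finite interval.

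Now keep one estimate, set $d=0$, and use sufficiently fast filters. By Theorem 4, every $\hat\theta_0>0$ leads to exponential growth at rate at least $2^{-10/9}\omega^{13/9}$, and the actuator eventually stays at $-1.5$.

## 5. Conclusions

The order of the update law in the FOABC design of [1] is constrained by the plant orders. For smooth plants started from rest and a Lipschitz switching term, the design is well posed exactly when $\beta>\alpha_2+\dots+\alpha_{n-1}$. At equality, uniqueness can fail. Below it, solutions with bounded command can fail to exist, and fast first order filters can drive a stable plant into permanent saturation. Additional estimates restore well-posedness, and Corollary 2 gives the least number that this design needs.

## References

[1] D. Sheng, Y. Wei, S. Cheng, Y. Wang, Adaptive backstepping control for FOS with nonsmooth nonlinearities, arXiv:1901.05588 (2019).

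[2] Y. Wei, Y. Chen, S. Liang, Y. Wang, A novel algorithm on adaptive backstepping control of fractional order systems, Neurocomputing 165 (2015).

[3] I. Kanellakopoulos, P. V. Kokotović, R. Marino, An extended direct scheme for robust adaptive nonlinear control, Automatica 27 (1991).

[4] I. Kanellakopoulos, P. V. Kokotović, A. S. Morse, Systematic design of adaptive controllers for feedback linearizable systems, IEEE Trans. Automat. Control 36 (1991).

[5] Z.-P. Jiang, L. Praly, Iterative designs of adaptive controllers for systems with nonlinear integrators, Proc. 30th IEEE Conference on Decision and Control (1991).

[6] M. Krstić, I. Kanellakopoulos, P. V. Kokotović, Adaptive nonlinear control without overparametrization, Systems Control Lett. 19 (1992).

[7] A. S. Morse, High-order parameter tuners for the adaptive control of linear and nonlinear systems, in: Systems, Models and Feedback: Theory and Applications, Birkhäuser (1992).

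[8] D. Swaroop, J. K. Hedrick, P. P. Yip, J. C. Gerdes, Dynamic surface control for a class of nonlinear systems, IEEE Trans. Automat. Control 45 (2000).

[9] W. Dong, J. A. Farrell, M. M. Polycarpou, V. Djapic, M. Sharma, Command filtered adaptive backstepping, IEEE Trans. Control Syst. Technol. 20 (2012).

[10] N. Aguila-Camacho, M. A. Duarte-Mermoud, Boundedness of the solutions for certain classes of fractional differential equations with application to adaptive systems, ISA Trans. 60 (2016).

[11] J. A. Gallegos, M. A. Duarte-Mermoud, R. Castro-Linares, Mixed order robust adaptive control for general linear time invariant systems, J. Franklin Inst. 355 (2018).

[12] N. Aguila-Camacho, J. A. Gallegos, M. A. Duarte-Mermoud, Analysis of fractional order error models in adaptive systems: mixed order cases, Fract. Calc. Appl. Anal. 22 (2019).

[13] S. G. Samko, A. A. Kilbas, O. I. Marichev, Fractional Integrals and Derivatives: Theory and Applications, Gordon and Breach (1993).

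[14] R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, Mittag-Leffler Functions, Related Topics and Applications, Springer (2014).

[15] L. O. Chua, A.-C. Deng, Impasse points. Part I: Numerical aspects, Int. J. Circuit Theory Appl. 17 (1989).
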